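# A Sample Complexity Threshold for Discrete Rényi Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider predicting a label $Y\in\{\pm1\}$ from $d$ features with $m$ values each, when a rule is judged by its largest error over all distributions that share the pairwise marginals of the population. The Rényi classifier of Razaviyayn, Farnia and Tse is within a factor two of the best rule. It reduces to least squares under a *separability* condition, which asks the least squares predictor to take values in $[-1,1]$. In that case $O(m+\log d)$ samples suffice to attain its guarantee up to any fixed additive error.

We prove that this interval cannot be enlarged. If it is replaced by $[-1-\tau,1+\tau]$, for any fixed $\tau>0$, the sample complexity becomes $\exp(\Theta(m^2d^2\log d))$. This is far more than the $O(m^d)$ samples needed to learn the entire joint distribution. The lower bound holds for every approximation factor and for computationally unbounded learners. With fewer samples, no learner can guarantee a constant advantage over a coin flip, even when a majority vote of constantly many features has worst case error zero. For marginals of any fixed order $r\ge2$, the tight bound is $\exp(\Theta((md)^r\log d))$. The lower bound also applies to robust Rényi feature selection.

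## 1 Introduction

A joint distribution of many categorical features has too many cells to be estimated from data, whereas its pairwise marginals are easy to estimate. This motivates a minimax approach to classification. One fixes the marginals and looks for a rule that performs well under every distribution consistent with them.

Razaviyayn, Farnia and Tse [1] showed that the consistent distribution of least Hirschfeld-Gebelein-Rényi (HGR) correlation yields a rule whose worst case error is at most twice the optimum. Their theorem holds for any marginals, provided they are known exactly. To compute the rule they use a separability condition from [2], under which the problem becomes a linear regression that can be fitted to samples. Separability thus enters their work as a computational assumption.

Can a comparable guarantee be obtained from samples without this assumption, perhaps with more computation or a larger constant? In this work we show that it cannot, unless the sample is much larger than the complete probability table. The obstruction appears as soon as separability is relaxed by any fixed amount. Our contributions are the following.

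- Determining the sample complexity beyond separability, up to a constant in the exponent, as a joint function of the number of features and the alphabet size.
- Constructing two nearly separable populations that are almost indistinguishable. Each admits a rule of worst case error zero, but no rule is noticeably better than a coin flip for both.
- Extending the bound to marginals of every fixed order, and determining the precision to which marginals must be released.
- Proving the same lower bound for the robust feature selection problem of [1].

**Related Work:** Minimax classification from discrete marginals was studied by Eban, Mezuman and Globerson [3] and then in [1]. Later work gives finite sample upper bounds. Farnia and Tse [4] fix the feature distribution and allow slack in the remaining constraints, and their bound deteriorates as the slack vanishes. Mazuelas, Romero and Grünwald [5] compare with the smallest minimax risk, with constants that depend on the size of a dual solution. Our results show that some such dependence is unavoidable for exact marginal classes. We know of no published sample lower bound for the criterion of [1, 3].

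Several of our tools have precedents. De Loera and Onn [6] showed that marginal constraints can simulate arbitrary linear programs with polynomial overhead. A tight exponent requires a simulation that uses only $O(d)$ features for order $m^2d^2$ equations. Håstad [7] and Alon and Vu [8] built extremely ill-conditioned sign matrices from Hadamard matrices; see [9] for related distances between polytopes. Podolskii [10] chained such constructions to force weights $d^{\Omega(d^r)}$ in polynomial threshold functions of degree $r$, and our layering follows that idea. We also use parity sharing as in private circuits [11], symmetrization [12], and Chow's argument that a threshold function is determined by its correlations [13]. The general upper bound is an application of classical sensitivity analysis [14].

## 2 Problem Formulation

Let $X=(X_1,\dots,X_d)$ take values in $\mathcal X^d$, where $\mathcal X=\{0,\dots,m-1\}$ and $m\ge2$, and let $Y\in\{\pm1\}$. For a distribution $P$ of $(X,Y)$, let $\mathcal C(P)$ be the class of distributions that agree with $P$ on all pairs $(X_i,X_j)$ and $(X_i,Y)$. For a randomized decision rule $\delta$, define

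$$
e(\delta,P)\triangleq\max_{Q\in\mathcal C(P)}Q(\delta(X)\ne Y),\qquad e^*(P)\triangleq\min_\delta e(\delta,P).
$$

A function is *additive* if it has the form $f(x)=\sum_i f_i(x_i)$. A *least squares predictor* is an additive function minimizing $\mathbb E_P(Y-f(X))^2$. Put

$$
\sigma(P)\triangleq\min\Big\{\max_{x\in\mathcal X^d}|f(x)| : f\text{ is a least squares predictor}\Big\}.
$$

This quantity depends only on the pairwise marginals. The separability condition of [1, Theorem 3], written there as $h(\pm\mathbf z^*)\le\frac12$, is exactly $\sigma(P)\le1$. Under this condition the Rényi classifier is the rule $\delta_f$ that

$$
\text{outputs } y \text{ with probability }\ \frac{(1+yf(x))^2}{2(1+f(x)^2)}, \tag{1}
$$

where $f$ is a least squares predictor bounded by one.

A *learner* maps $n$ independent samples of $(X,Y)$ to a rule. It may be randomized, and its running time is unrestricted. Let $N(s,\alpha,\varepsilon)$ be the least $n$ for which some learner achieves

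$$
e(\delta,P)\le\alpha\,e^*(P)+\varepsilon
$$

with probability at least $2/3$, for every $P$ with $\sigma(P)\le s$. The case $s=\infty$ places no restriction on $P$.

We also consider other choices of marginals. A class has *order* $r\ge2$ if it fixes the law of every $r$ features and of every pair $(X_i,Y)$, and each marginal that it fixes involves at most $r$ features, with or without $Y$. The pairwise class has order two, as does the class of triples $(X_i,X_j,Y)$ in [3]. The extension proposed in [1, Section 5] has order four.

Throughout, $\mathrm{TV}$ denotes total variation distance, $\langle u\rangle$ is the point mass at $u$, and $\overline Q$ is the law of $(X,-Y)$ under $Q$.

## 3 Worst Case Error from Finite Samples

Our main result locates a jump in sample complexity exactly at the separability condition.

**Theorem 1.** *Consider the pairwise class, and let $0<\varepsilon<1/2$.*

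*(a) We have $N(1,2,\varepsilon)\le\lceil 8\varepsilon^{-2}\log(6d^24^m)\rceil$.*

*(b) There are absolute constants $c,C>0$ such that, for all $s\in(1,\infty]$, $\alpha\ge1$, $m\ge2$ and $d\ge d_0(\varepsilon,s)$,*

$$
\exp(c\,m^2d^2\log d)\ \le\ N(s,\alpha,\varepsilon)\ \le\ \exp(C\,m^2d^2\log d).
$$

Part (a) is the argument of [1] combined with uniform convergence. It is proved in Supplement A, together with the upper bound in (b). The main contribution is the lower bound, which comes from the following example.

**Theorem 2.** *Fix $r\ge2$ and $\varepsilon,\tau\in(0,1)$. There are $c_r>0$, depending only on $r$, and integers $k,d_0$ with the following property. For all $d\ge d_0$ and $m\ge2$, there are distributions $P_0,P_1,Q_0,Q_1$ with uniform labels, and additive functions $L_0,L_1$ of $k$ features each, such that for $b\in\{0,1\}$:*

1. *$\mathrm{TV}(P_0,P_1)\le\eta\triangleq\exp(-c_r(md)^r\log d)$.*
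2. *$P_b$ and $Q_b$ agree on $(X_I,Y)$ for every set $I$ of at most $r$ features.*
3. *If $Q$ agrees with $P_b$ on every $r$ features and on every pair $(X_i,Y)$, then $Q(YL_b(X)>0)=1$.*
4. *$\mathrm{TV}(Q_0,\overline{Q_1})\le\varepsilon$.*
5. *$\sigma(P_b)\le1+\tau$.*

The construction occupies Sections 4 and 5.

**Proof of the lower bound in Theorem 1.** Apply Theorem 2 with $r=2$, with $\tau=\min\{s-1,1/2\}$, and with an accuracy $\varepsilon'<1-2\varepsilon$. Property 3 gives $e^*(P_b)=0$, and property 2 gives $Q_b\in\mathcal C(P_b)$. The errors of any rule under $Q_1$ and $\overline{Q_1}$ sum to one. Property 4 therefore implies

$$
e(\delta,P_0)+e(\delta,P_1)\ \ge\ Q_0(\delta(X)\ne Y)+Q_1(\delta(X)\ne Y)\ \ge\ 1-\varepsilon'\ >\ 2\varepsilon. \tag{2}
$$

Thus no rule meets the target for both populations. A successful learner distinguishes them, so $1/3\le\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le n\eta$. ∎

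Three comments follow.

**Marginals of higher order:** The same proof applies to every class of fixed order $r$, and so does the upper bound in Supplement A. Hence Theorem 1(b) holds for these classes with exponent $\Theta_r((md)^r\log d)$.

**Precision of released marginals:** Suppose that only marginals are available, as in the privacy setting of [1]. The marginals of $Q_0$ and $Q_1$ differ by at most $\eta$ in each cell, and the exact marginals of either one determine a rule that never errs. If errors of size $\eta$ are allowed, the same report is valid for both. By (2), any rule based on this report has misclassification rate at least $(1-\varepsilon')/2$ on one of the two populations themselves. Together with Supplement A, this shows that $\Theta_r((md)^r\log d)$ bits of absolute precision *per cell* are necessary and sufficient.

**Scope:** Theorem 1 concerns the worst case error over the class, which is the quantity bounded in [1]. It does not say that a learner with complete samples must do badly on the sampling distribution. Our hard distributions also have many empty cells, and we make no claim about typical data sets.

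## 4 Amplifying Rare Events through Marginals

We want an event of probability at most $\eta$ to control a constant amount of probability in every other member of the class. It is convenient to design this mechanism with auxiliary variables and convert them to features afterwards.

A *system* consists of variables $v_i$ with finite alphabets and constraints of two kinds. A *pair constraint* forbids one pair of values of two variables. A *clause* is a disjunction of *literals* of the form $v_i\in A$. We write $T$ for the set of assignments satisfying all constraints. The *size* of the system is

$$
\sum_i\Big\lceil\frac{|\text{alphabet of }v_i|}{m-1}\Big\rceil+(\text{total number of literals in clauses}).
$$

Pair constraints cost nothing. Any Boolean condition on $\ell$ literals can be written with clauses at cost at most $\ell2^\ell$. A signed measure is *$r$-null* if all its marginals on at most $r$ coordinates vanish.

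For a system of size at most $d$, define a random map $\mathrm{enc}:T\to\mathcal X^d$ as follows.

- Split each alphabet into groups of at most $m-1$ values, numbered from $1$ within each group. Each group has one *value feature*. It holds the number of $v_i$ if $v_i$ lies in that group, and is $0$ otherwise.
- A clause with $w$ literals has $w$ *slack features*. If $t+1$ of its literals are true, a uniformly random set of $t$ slack features is set to $1$, and the others are set to $0$. These choices are independent across clauses.
- Any remaining features are $0$.

**Lemma 1.** *There are a set $F\subseteq\mathcal X^d$ containing all outputs of $\mathrm{enc}$, and a map $\mathrm{dec}:F\to T$ with $\mathrm{dec}(\mathrm{enc}(v))=v$, such that:*

*(a) On $F$, each event $\mathrm{dec}(x)_i=a$ is determined by one feature.*

*(b) $F$ is the zero set of a nonnegative function that is a sum of functions of at most two features.*

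*(c) For every $r\ge1$, if $g$ depends on at most $r$ features, then $\mathbb E\,g(\mathrm{enc}(v))$ is a sum of functions of at most $r$ variables.*

**Proof.** See Supplement B. ∎

By (a) and (c), both decoding and encoding preserve $r$-null measures. By (b), a distribution with the same pairwise marginals as an encoded distribution is supported on $F$.

The next lemma lets marginals conserve a quantity of our choice without imposing any further restriction.

**Lemma 2.** *Let $r\ge2$. In a given system, let $\chi$ be a function of one variable with at most $K$ values. Let $\varphi$ be an integer function determined by $\ell$ literals, with $|\varphi|\le B$ for an integer $B\ge1$. One can extend the system by $2Br$ variables with at most $2K$ values each, some pair constraints, and clauses of cost $O_{\ell,B,r}(1)$, so that:*

*(a) The projection $\nu$ of any $r$-null measure on the extended system satisfies*

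$$
\sum_{v:\,\chi(v)=j}\nu(v)\varphi(v)=0\qquad\text{for all }j. \tag{3}
$$

*(b) There is a random extension of each $v\in T$ that maps every $r$-null measure satisfying (3) to an $r$-null measure. The law of the new variables depends on $v$ only through $\chi(v)$ and $\varphi(v)$.*

**Proof.** See Supplement C. ∎

An *amplifier of order $r$ and gain $\Lambda$* is a system with two events $\mathrm{In},\mathrm{Out}\subseteq T$ and a rational signed measure $\mu$ on $T$, such that:

- **(A1)** Every $r$-null measure $\nu$ on $T$ satisfies $\nu(\mathrm{Out})=\Lambda\,\nu(\mathrm{In})$.
- **(A2)** The measure $\mu$ is $r$-null and nonnegative on $\mathrm{In}$, with $\mu(\mathrm{Out})=1$ and $\|\mu\|_1\le2\cdot4^r$.

**Lemma 3.** *Let $r\ge1$ and $m\ge2$, and let $p\ge2$ be a power of two. There is an amplifier of order $r$, gain $p^{(pm)^r}$ and size at most $C_rp$, where $C_r$ depends only on $r$. Each of its events $\mathrm{In}$ and $\mathrm{Out}$ is determined by $r+2$ literals.*

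**Proof.** We use induction on $r$.

*Order one.* Let $H$ be a $p\times p$ Hadamard matrix, so that $H^{\mathsf T}H=pI$. Take unknowns $s_0,\dots,s_{pm}$ and $w_0,\dots,w_{pm-1}$. For $0\le i<p$ and $0\le j<m$, impose

$$
w_{jp+i}-\sum_{l=0}^{p-1}H_{il}\,s_{jp+l}=0,\qquad
s_{jp+i+1}-\sum_{l=0}^{p-1}H_{li}\,w_{jp+l}=0. \tag{4}
$$

The first equations define $w$, and the second then say exactly that $s_{t+1}=ps_t$ for all $t<pm$. The solution with $s_{pm}=1$ satisfies $\sum_t s_t\le2$ and $\sum_t|w_t|\le p\sum_{t<pm}s_t\le2$.

Divide (4) into $2p$ families by fixing $i$ and the type of equation. Each family has $m$ equations, indexed by $j$. An unknown occurs in at most one equation of a family, and its coefficient there is $\pm1$.

The system has a variable $a$ ranging over the unknowns, and two variables $g,g'\in\{\pm1\}$. For each family $E$ it also has a variable $v_E\in\{\perp,0,\dots,m-1\}$. We require $v_E=j$ if $a$ occurs in equation $j$ of $E$ with coefficient $gg'$, and $v_E=\perp$ if there is no such $j$.

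To express this, use pair constraints to forbid $v_E=j$ when $a$ does not occur in equation $j$. What remains is a condition on five literals: $v_E=\perp$, $g=1$, $g'=1$, and the two literals saying that $a$ occurs in $E$ positively or negatively. The size is therefore $O(p)$, and $T$ is in bijection with the triples $(a,g,g')$. Put

$$
\mathrm{In}=\{a=s_0,\ gg'=1\},\qquad \mathrm{Out}=\{a=s_{pm},\ gg'=1\}.
$$

Let $\nu$ be $1$-null and set $t_a=\nu(a,\ gg'=1)$. The marginal of $a$ vanishes, so $\nu(a,\ gg'=-1)=-t_a$. Hence $\nu(v_E=j)$ is the left side of equation $j$ of $E$, evaluated at $(t_a)$. Thus $(t_a)$ solves (4), which proves (A1) with gain $p^{pm}$.

Conversely, let $(t_a)$ be the solution with $s_{pm}=1$, and put $\mu(a,g,g')=gg't_a/2$. The marginals of $a$, $g$ and $g'$ vanish. Equations (4) give $\mu(v_E=j)=0$, and then $\mu(v_E=\perp)=0$ because the total mass is zero. Finally, $\mu$ is positive on $\mathrm{In}$, $\mu(\mathrm{Out})=1$, and $\|\mu\|_1=2\sum_a|t_a|\le8$.

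*From order $r-1$ to order $r$.* Start with an amplifier of order $r-1$ and gain $\Lambda\ge2$. Let $K=pm$ and add an unconstrained variable $J\in\{0,\dots,K\}$.

For each $e\in\{0,1\}$, consider the disjoint pairs $\{j,j+1\}$ with $1\le j<K$ and $j\equiv e\pmod 2$. If $J$ belongs to such a pair, let $\chi_e=j$. In that case let $\varphi_e=\mathbf 1_{\mathrm{Out}}$ when $J=j$, and $\varphi_e=-\mathbf 1_{\mathrm{In}}$ when $J=j+1$. For all other $J$, let $\chi_e=\varphi_e=0$. Apply Lemma 2 to $(\chi_0,\varphi_0)$ and then to $(\chi_1,\varphi_1)$. The size grows by $O_r(p)$. Define

$$
\mathrm{In}'=\mathrm{In}\cap\{J=1\},\qquad\mathrm{Out}'=\mathrm{Out}\cap\{J=K\}.
$$

Let $\nu$ be $r$-null on the new system. Restrict it to $J=j$ and project onto the old variables, and call the result $\nu_j$. This measure is $(r-1)$-null, so $\nu_j(\mathrm{Out})=\Lambda\nu_j(\mathrm{In})$. Equations (3) say that $\nu_j(\mathrm{Out})=\nu_{j+1}(\mathrm{In})$ for $1\le j<K$. It follows that $\nu(\mathrm{Out}')=\Lambda^K\nu(\mathrm{In}')$, which is (A1) with the required gain.

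For (A2), consider

$$
\mu\otimes\sum_{j=1}^K\Lambda^{j-K}\big(\langle j\rangle-\langle0\rangle\big).
$$

A marginal on at most $r$ variables that omits $J$ vanishes because the second factor has total mass zero. One that includes $J$ vanishes because $\mu$ is $(r-1)$-null. Since $\mu(\mathrm{In})=1/\Lambda$, both sets of equations (3) hold. Let $\mu'$ be the image of this measure under the two random extensions. Then $\mu'$ is $r$-null and nonnegative on $\mathrm{In}'$, with $\mu'(\mathrm{Out}')=1$ and $\|\mu'\|_1\le4\|\mu\|_1$. ∎

**Remark 1.** Lemma 3 has a consequence for contingency tables. The Markov width of the complete graph $K_d$ is the least $W$ such that moves of $\ell_1$ norm at most $2W$ connect any two nonnegative integer tables on $\{0,1\}^d$ with equal two-way margins, through tables with those margins. Král', Norine and Pangrác [15] proved $W\ge d^{2-o(1)}$. Take $m=r=2$ and $p=\Theta(d)$, encode $\mu$, and scale it to be integral. Its positive and negative parts have equal margins, and every table with these margins is supported on $F$. Some move between them changes the count of $\mathrm{In}$, and so changes the count of $\mathrm{Out}$ by at least $\Lambda$. Hence $W\ge d^{\Omega(d^2)}$.

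## 5 Constructing Nearly Separable Hard Distributions

We now prove Theorem 2. There will be two blocks of votes, and in the sampled data the majority of either block equals the label. Each block is attached to an amplifier. If the event $\mathrm{In}$ of an amplifier has probability zero, its block remains correct throughout the class. A tiny probability of that event will allow the block to be wrong almost always.

Let $\xi=\varepsilon/10$.

**Two laws for the margin.** For a positive integer $G$, let $a_i=1+2Gi$ for $0\le i\le r$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. As $G\to\infty$, we have $\ell_i(-1)\to\mathbf 1\{i=0\}$. Fix $G$ so that all these differences are at most $\xi/(r+1)$ in absolute value, and put

$$
\lambda_+=(1-\xi)\langle1\rangle+\frac{\xi}{r+1}\sum_{i=0}^r\langle a_i\rangle,\qquad
\lambda_-=\lambda_++(1-\xi)\Big(\langle-1\rangle-\sum_{i=0}^r\ell_i(-1)\langle a_i\rangle\Big).
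$$

Both are probability distributions on odd integers, and their moments agree up to order $r$. The only negative atom is $\lambda_-(-1)=1-\xi$. Since the means agree,

$$
\mathbb E_{\lambda_-}|U|-\mathbb E_{\lambda_+}|U|=2(1-\xi). \tag{5}
$$

**The system.** Fix any odd $k\ge a_r/(\xi\tau)$, and let $M=\lceil2\cdot4^r/\xi\rceil$. For each $b\in\{0,1\}$, take $k$ variables $V^b\in\{\pm1\}^k$ with sum $L_b$, and a copy $Z^b$ of the amplifier of order $r$ from Lemma 3. Apply Lemma 2 with constant $\chi$ to each of

$$
\varphi_b=|L_b|+M\,\mathbf 1\{Z^b\in\mathrm{Out}\},\qquad b=0,1.
$$

For use in Section 6, pad each clause created in these two applications with always-false literals, multiplying its length by $\lceil k/\xi\rceil$. Each of its slack features is then nonzero with probability at most $\xi/k$.

The total size is at most $2C_rp$ plus a constant independent of $d$ and $m$. Let $p$ be the largest power of two with $2C_rp\le d/2$. For large $d$, the size is at most $d$ and $p\ge\max\{\sqrt d,\ d/(8C_r)\}$. Consequently, for a suitable $c_r>0$ and large $d$, the gain $\Lambda=p^{(pm)^r}$ satisfies $2/\Lambda\le\min\{\eta,\xi\}$.

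By Lemma 1(a), each vote $V_i^b$ coincides on $F$ with a $\pm1$-valued function of one feature. We use these functions to regard $L_b$ as an additive function on all of $\mathcal X^d$. It takes odd values and satisfies $|L_b|\le k$.

**The distributions.** Let $\mu^+$ be the positive part of $\mu$. By (A2), $1\le\|\mu^+\|_1\le4^r$. Define

$$
\zeta=\frac{\mu^+}{\|\mu^+\|_1},\qquad
\zeta^\circ=\zeta(\,\cdot\mid\mathrm{In}^c),\qquad
\zeta'=\zeta-t\mu,\quad\text{where }t=\frac{2(1-\xi)^2}{M}.
$$

Since $t\|\mu^+\|_1\le\xi$, the measure $\zeta'$ is a probability distribution. Using $\mu^+(\mathrm{In})=\mu(\mathrm{In})=1/\Lambda$, we get

$$
\mathrm{TV}(\zeta,\zeta^\circ)=\zeta(\mathrm{In})\le1/\Lambda,\qquad\mathrm{TV}(\zeta,\zeta')\le\xi. \tag{6}
$$

To generate each distribution, independently draw a uniform label $Y$, a pair of margins $(U_0,U_1)$, and the two amplifier states, with the following laws.

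| | $(U_0,U_1)$ | $Z^0$ | $Z^1$ |
|---|---|---|---|
| $P_0$ | $\xi\langle(k,k)\rangle+(1-\xi)\,\lambda_+\otimes\lambda_+$ | $\zeta^\circ$ | $\zeta$ |
| $Q_0$ | $\xi\langle(k,k)\rangle+(1-\xi)\,\lambda_+\otimes\lambda_-$ | $\zeta^\circ$ | $\zeta'$ |
| $P_1$ | $\xi\langle(k,k)\rangle+(1-\xi)\,\lambda_+\otimes\lambda_+$ | $\zeta$ | $\zeta^\circ$ |
| $Q_1$ | $\xi\langle(k,k)\rangle+(1-\xi)\,\lambda_-\otimes\lambda_+$ | $\zeta'$ | $\zeta^\circ$ |

Next draw each $V^b$ independently and uniformly among the vectors with sum $YU_b$. Finally, apply the two random extensions of Lemma 2, and then $\mathrm{enc}$. These last maps do not use $Y$.

**Proof of Theorem 2.** The construction is symmetric in the two blocks, so we take $b=0$ where relevant.

*Property 1.* The rows for $P_0$ and $P_1$ differ only in the amplifier states. By (6), their distance is at most $2/\Lambda\le\eta$, and a common random map cannot increase it.

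*Property 2.* Condition on $Y$. For a uniform sign vector with prescribed sum, the probability of a pattern on $j$ coordinates is a polynomial of degree at most $j$ in that sum. Since $\lambda_+$ and $\lambda_-$ have the same first $r$ moments, the marginals of order at most $r$ of $(V^0,V^1)$ agree under $P_0$ and $Q_0$. The same holds for $Z^1$, because $\mu$ is $r$-null, and the law of $Z^0$ is unchanged. By independence, the difference of the two conditional laws of $(V^0,V^1,Z^0,Z^1)$ is $r$-null.

The expectation of $\varphi_0$ is the same under both laws. By (5), the expectation of $\varphi_1$ changes by $2(1-\xi)^2-Mt=0$. Lemma 2(b) and Lemma 1(c) now show that the difference of the conditional laws of $X$ is $r$-null.

*Property 3.* Let $Q$ be as in the statement. By Lemma 1(b), its feature distribution is supported on $F$. Decoding the difference of the feature distributions of $Q$ and $P_0$ gives an $r$-null measure $\nu$ on the system.

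Since $P_0(Z^0\in\mathrm{In})=0$, we have $\nu(Z^0\in\mathrm{In})\ge0$. By (A1), also $\nu(Z^0\in\mathrm{Out})\ge0$. Lemma 2(a) says that $\varphi_0$ has the same expectation under $Q$ and $P_0$. Therefore

$$
\mathbb E_Q|L_0|\ \le\ \mathbb E_{P_0}|L_0|\ =\ \mathbb E_{P_0}[YL_0]\ =\ \mathbb E_Q[YL_0].
$$

The first equality holds because $U_0>0$ under $P_0$, and the second because $L_0$ is additive. Thus $YL_0=|L_0|\ge1$ almost surely under $Q$.

*Property 4.* Let $R_{u_0,u_1}$ be generated in the same way, with margins fixed at $(u_0,u_1)$ and both amplifier states drawn from $\zeta$. Then $\overline{R_{u_0,u_1}}=R_{-u_0,-u_1}$. In each row of the table, one pair of margins in $\{\pm1\}^2$ has probability at least $1-3\xi$. Together with (6), this gives

$$
\mathrm{TV}(P_b,R_{1,1})\le5\xi,\qquad \mathrm{TV}(Q_0,R_{1,-1})\le5\xi,\qquad \mathrm{TV}(Q_1,R_{-1,1})\le5\xi. \tag{7}
$$

Hence $\mathrm{TV}(Q_0,\overline{Q_1})\le10\xi=\varepsilon$.

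*Property 5.* Work under $P_0$, and put

$$
U=U_0+U_1,\qquad \beta=\frac{\mathbb EU}{\mathbb EU^2},\qquad f=\beta(L_0+L_1).
$$

We claim that $f$ is a least squares predictor. Negating $Y$, $V^0$ and $V^1$ together leaves $\varphi_0$ and $\varphi_1$ unchanged, so it preserves the joint law of $Y$ and all variables of the system. The residual $Y-f$ is therefore orthogonal to constants and to every function of the variables other than the votes.

The law of $(Y,V^0,V^1)$ is also invariant under permuting a block and under exchanging the blocks. Hence

$$
\mathbb E[(Y-f)V_i^b]=\frac{\mathbb E[(Y-f)(L_0+L_1)]}{2k}=\frac{\mathbb EU-\beta\,\mathbb EU^2}{2k}=0.
$$

So the residual is orthogonal to every function of one variable. By Lemma 1(c), it is orthogonal to every function of one feature, which proves the claim.

On all of $\mathcal X^d$ we have $|f|\le2k\beta$. In the mixture component of weight $\xi$ we have $U=2k$, and in the other component $0<U\le2a_r$. Consequently,

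$$
2k\beta-1=\frac{\mathbb E[U(2k-U)]}{\mathbb EU^2}\le\frac{4ka_r}{4\xi k^2}\le\tau. \qquad\blacksquare
$$

## 6 Limits of Robust Rényi Feature Selection

The feature selection problem of [1, Section 6] asks for a set $S$ of at most $k$ features maximizing

$$
\rho^*(S,P)\triangleq\min_{Q\in\mathcal C(P)}\rho(X_S,Y;Q),
$$

where $\rho$ is the HGR correlation. For a uniform label, $\rho(X_S,Y)^2=\mathbb E\big[\mathbb E[Y\mid X_S]^2\big]$. The procedure proposed there applies the group lasso to a least squares lower bound on this objective. The next theorem shows that no procedure can approximate the objective itself from a sample of realistic size, even for constant $k$.

**Theorem 3.** *Fix $r\ge2$ and $\varepsilon,\tau\in(0,1)$, and let $k$ be a sufficiently large odd constant. For all large $d$, all $m\ge2$ and every class of order $r$, there are distributions $P_0,P_1$ with*

$$
\sigma(P_b)\le1+\tau,\qquad\max_{|S|\le k}\rho^*(S,P_b)=1,
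$$

*for which the following holds. A procedure that, under each $P_b$, returns with probability at least $2/3$ a set $S$ with $|S|\le k$ and $\rho^*(S,P_b)>\varepsilon$ needs at least $\frac13\exp(c_r(md)^r\log d)$ samples.*

**Proof.** Use the construction of Section 5 with $\xi=\varepsilon^2/13$, and require also $k\ge2/\xi^2$. By property 3, the $k$ features of $L_b$ have $\rho^*=1$ under $P_b$. By property 1, it suffices to show that no set $S$ of at most $k$ features is acceptable for both populations.

The set $S$ contains value features of at most $k/2$ votes in one of the two blocks. By symmetry, suppose that it involves $j\le k/2$ votes of $V^0$. Compare the laws of these votes when $V^0$ is uniform with sum $1$ and with sum $-1$. A pattern with $a$ positive entries has probabilities $p_+$ and $p_-$ satisfying

$$
\frac{p_+}{p_-}=\frac{(k+1)/2-(j-a)}{(k+1)/2-a},\qquad\text{so}\qquad
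\frac{|p_+-p_-|}{p_++p_-}=\frac{|2a-j|}{k+1-j}.
$$

Under either law, the product of two distinct votes has mean $-1/k$, which gives $\mathbb E(2a-j)^2\le j$. Averaging the last display over the equal mixture of the two laws bounds their distance by $\sqrt j/(k+1-j)\le\sqrt{2/k}\le\xi$.

Now compare $(X_S,Y)$ under $R_{1,1}$ and $R_{-1,1}$. In both cases $|L_0|=|L_1|=1$. Thus the variables other than the votes, together with the slack features of the amplifiers, have the same law and are independent of $(Y,V^0,V^1)$. The law of $(Y,V^1)$ is also the same, and $V^0$ is independent of $V^1$ given $Y$. Finally, the slack features in $S$ that belong to padded clauses are all zero, except with probability at most $\xi$ under each law. The two laws of $(X_S,Y)$ are therefore within $3\xi$.

By (7), the laws of $(X_S,Y)$ under $P_0$ and $\overline{Q_0}$ are within $13\xi$. Let $Q=(P_0+Q_0)/2\in\mathcal C(P_0)$. Then the laws of $(X_S,Y)$ under $Q$ and $\overline Q$ are also within $13\xi$, and their distance equals $\mathbb E_Q|\mathbb E_Q[Y\mid X_S]|$. Hence

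$$
\rho^*(S,P_0)^2\le\mathbb E_Q\big|\mathbb E_Q[Y\mid X_S]\big|\le13\xi=\varepsilon^2. \qquad\blacksquare
$$

## Supplementary Material

### A. Proof of the Upper Bounds

**The separable case.** Let $\mathcal G$ be the set of $\pm1$-valued functions of a single feature, so that $|\mathcal G|\le d2^m$. Any additive function can be written as $f=f_0+\sum_if_i$, with $f_0$ constant and $\max f_i=-\min f_i$. Then $\|f\|_\infty=|f_0|+\sum_i\|f_i\|_\infty$. The additive functions bounded by one therefore form the convex hull of $\mathcal G$. Let $\hat f$ minimize the empirical squared error over this hull.

For $f$ in the hull, $(Y-f)^2$ is a convex combination of the functions $(Y-g)(Y-g')$ with $g,g'\in\mathcal G$, which take values in $\{0,4\}$. By Hoeffding's inequality, all their empirical means are within $\varepsilon$ of their expectations, except with probability $2|\mathcal G|^2e^{-n\varepsilon^2/8}\le1/3$. Outside this event,

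$$
\mathbb E_P(Y-\hat f)^2\le\mathbb E_P(Y-f^*)^2+2\varepsilon,
$$

where $f^*$ is a least squares predictor bounded by one.

By (1), the rule $\delta_{\hat f}$ errs at $(x,y)$ with probability at most $(y-\hat f(x))^2/2$. The expectation of this bound is constant on $\mathcal C(P)$, so

$$
e(\delta_{\hat f},P)\le\tfrac12\mathbb E_P(Y-f^*)^2+\varepsilon.
$$

As in [2], keep the feature distribution of $P$ and draw $Y$ with conditional mean $f^*(X)$. The normal equations show that this distribution belongs to $\mathcal C(P)$. Its Bayes error gives

$$
e^*(P)\ge\tfrac12\mathbb E(1-|f^*|)\ge\tfrac14\mathbb E(1-f^{*2})=\tfrac14\mathbb E_P(Y-f^*)^2.
$$

This proves Theorem 1(a).

**The general case.** Consider a class of order $r$. It fixes $w\le2(d+1)^r$ marginals, with $D\le2m^rw$ cells in total. Let $A$ be the $0/1$ matrix with $D$ rows that maps a distribution to these cells. Each column has $w$ ones, so Hadamard's inequality bounds every minor in absolute value by $\Delta=w^{D/2}$. Put $\kappa=D\Delta$.

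We claim that for all distributions $P,P'$ and every $Q\in\mathcal C(P)$, there is $Q'\in\mathcal C(P')$ with

$$
\|Q-Q'\|_1\le\kappa\|AP-AP'\|_1. \tag{8}
$$

We use the fact that every vector in a linear subspace is a sum of nonzero vectors of minimal support in that subspace, each agreeing in sign with the given vector wherever it is nonzero [16]. Apply it to $(P'-Q,\ AP-AP')$ in the kernel of $[A\ \ I]$, and call the summands $(g^i,h^i)$.

By Cramer's rule, each summand has at most $D+1$ nonzero entries and is proportional to an integer vector with entries bounded by $\Delta$. Thus $\|g^i\|_1\le\kappa\|h^i\|_1$ whenever $h^i\ne0$. Put

$$
Q'=Q+\sum_{i:\,h^i\ne0}g^i.
$$

Each coordinate of $Q'$ lies between those of $Q$ and $P'$, and $AQ'=AQ-\sum_ih^i=AP'$. Hence $Q'\in\mathcal C(P')$. The agreement of signs gives $\sum_i\|h^i\|_1=\|AP-AP'\|_1$, which proves (8).

It follows that $|e(\delta,P)-e(\delta,P')|\le\kappa\|AP-AP'\|_1$ for every rule $\delta$. A minimax rule $\delta'$ for $P'$ therefore satisfies

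$$
e(\delta',P)\le e^*(P)+2\kappa\|AP-AP'\|_1. \tag{9}
$$

If $P'$ is the empirical distribution, then $\mathbb E\|AP-AP'\|_1\le D/\sqrt n$. By Markov's inequality,

$$
n=\big\lceil(6\kappa D/\varepsilon)^2\big\rceil=\varepsilon^{-2}\exp\big(O_r((md)^r\log d)\big)
$$

samples suffice, with $\alpha=1$ and no restriction on $\sigma(P)$.

If instead the marginals are reported with error at most $\varepsilon/(4\kappa D)$ per cell, choose any distribution $P'$ that matches the report to this accuracy. Then (9) again gives excess error at most $\varepsilon$. ∎

### B. Proof of Lemma 1

Let $I_{i,a}(x)$ indicate that the value feature responsible for the value $a$ of $v_i$ holds the number of $a$. For a clause $\Gamma$, define the additive function

$$
t_\Gamma(x)=\sum_{(v_i\in A)\text{ in }\Gamma}\ \sum_{a\in A}I_{i,a}(x)-1,
$$

and let $n_\Gamma(x)$ count its slack features that equal $1$. Let $F$ be the zero set of

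$$
\sum_i\Big(\sum_aI_{i,a}-1\Big)^2+\sum_{\substack{\text{forbidden pairs}\\ v_i=a,\ v_j=a'}}I_{i,a}I_{j,a'}+\sum_\Gamma(t_\Gamma-n_\Gamma)^2.
$$

This function has the form required in (b), and it vanishes on every output of $\mathrm{enc}$.

For $x\in F$, let $\mathrm{dec}(x)_i$ be the unique $a$ with $I_{i,a}(x)=1$. This assignment satisfies the pair constraints. It also satisfies each clause, because $t_\Gamma=n_\Gamma\ge0$. Hence $\mathrm{dec}$ maps $F$ to $T$, inverts $\mathrm{enc}$, and satisfies (a).

For (c), take a clause with $w$ literals and write $t=t_\Gamma$. Given $v$, a specified binary pattern with $a$ ones appears on $j$ of its slack features with probability

$$
\frac{(t)_a\,(w-t)_{j-a}}{(w)_j},
$$

where $(\cdot)_a$ is the falling factorial. This is a polynomial of degree at most $j$ in an additive function of $v$. Each value feature is a function of one variable, and different clauses are encoded independently. The conditional probability of any pattern on at most $r$ features is thus a product of such factors, of total degree at most $r$. Expanding the product gives a sum of functions of at most $r$ variables. ∎

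### C. Proof of Lemma 2

Add $2B$ groups of $r$ variables. Variable $l$ of group $i$ is a pair $(\chi_{i,l},e_{i,l})$, consisting of a value of $\chi$ and a bit. Pair constraints enforce $\chi_{i,l}=\chi(v)$. Put $\pi_i=e_{i,1}\oplus\dots\oplus e_{i,r}$, and impose

$$
\sum_{i=1}^{2B}\pi_i=\varphi(v)+B.
$$

This is a Boolean condition on $\ell+2Br$ literals, so it has the stated cost. Every $v\in T$ has an extension, because $0\le\varphi+B\le2B$.

On the extended system,

$$
\mathbf 1\{\chi=j\}\,\varphi=\sum_i\mathbf 1\{\chi_{i,1}=j\}\,\pi_i-B\,\mathbf 1\{\chi=j\}.
$$

Each term on the right depends on at most $r$ variables, which proves (a).

For (b), extend $v$ uniformly among its valid extensions. The vector $(\pi_i)$ is then uniform subject to its sum. Given this vector, the groups of bits are independent, and each is uniform subject to its parity. Let $\nu$ be $r$-null and satisfy (3), and consider a set of at most $r$ variables of the extended system.

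If the set is not a whole group, it contains no whole group. Its new bits are then uniform and independent of $v$, and everything else in the set is a function of at most $r$ old variables. The corresponding marginal vanishes because $\nu$ is $r$-null.

If the set is group $i$, note that $\pi_i=1$ with conditional probability $(\varphi(v)+B)/(2B)$. The conditional probability of each possible value of the group is therefore $\mathbf 1\{\chi(v)=j\}$, for some $j$, times an affine function of $\varphi(v)$. Its integral against $\nu$ vanishes, by (3) and because $\nu(\chi=j)=0$. ∎
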